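\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tod}{\stackrel{d}{\to}}

\begin{document}

\title[Maximum likelihood for stable laws with small exponent]
{Phase transitions of maximum likelihood estimation for stable laws with small exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum likelihood estimator of the four parameters of a stable law is asymptotically normal at every interior point. We ask how many observations this takes when the exponent $\alpha$ is small, and answer by letting $\alpha\to0$ with $\alpha\log n\to\tau>0$. Put $\tau_*=2-\log(3/2)$. After scaling, the estimator of the center converges to a point of a Poisson process if $\tau<1$, to the maximizer of a fractional Brownian motion with drift if $1<\tau<\tau_*$, and to a normal variable if $\tau\ge\tau_*$. Every Hurst index in $(1/2,1)$ occurs. The normal approximation given by the Fisher information matrix holds in the $(A)$ parameterization if and only if $(\alpha\log n-\tau_*)/\sqrt\alpha\to+\infty$. In the continuous parameterization it holds if and only if $n\gg 8^{-1/\alpha}\Gamma(3/\alpha)/\Gamma(1/\alpha)$, a much stronger requirement.
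\end{abstract}
\maketitle

\section{Introduction}
Stable laws form a family with four parameters: location $\mu$, scale $\sigma$, exponent $\alpha$ and skewness $\beta$. Their densities are rarely explicit, but they are smooth, and the maximum likelihood estimator (MLE) obeys the classical theory. DuMouchel \cite{D} proved this away from some exceptional parameters. Matsui \cite{M} proved it on the whole interior of the parameter space by working with the continuous parameterization $(M_0)$. In the $(A)$ parameterization, $\mu$ is replaced by the center $\delta=\mu-\sigma\beta\tan(\pi\alpha/2)$, which is singular at $\alpha=1$.

Both theorems keep $\alpha$ away from $0$, in \cite{M} through a fixed compact set. How fast may the true parameter approach $\alpha=0$ before the conclusion fails? What replaces it afterwards, and does the parameterization matter? To our knowledge these questions have not been studied. For a standard stable variable $X$, Cressie \cite{C} showed that $|X|^{-\alpha}$ tends to an exponential variable as $\alpha\to0$. The likelihood is unbounded in this limit \cite{D}, and the information for $\alpha$ diverges, by a result of Nagaev and Shkol'nik reported in \cite[Section 5]{M}. The information matrix of symmetric laws was computed numerically in \cite{MT}.

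We determine the behavior of the full four-parameter MLE when $\alpha\to0$ and $\alpha\log n\to\tau\in(0,\infty]$. The estimators of $\sigma,\alpha,\beta$ remain normal. The estimator of $\delta$ changes its type at $\tau=1$ and at
\[
\tau_*=2-\log(3/2)=1.5945\ldots .
\]
In the window $\alpha\log n=\tau_*+z\sqrt\alpha$ its efficiency tends to $\Phi(\sqrt3z/2)$, where $\Phi$ is the normal distribution function. We deduce a necessary and sufficient condition for the usual normal approximation in each parameterization. The condition for $(M_0)$ is far more demanding, so that continuity at $\alpha=1$ has a price near $\alpha=0$.

The reason for the transitions is that, at distance $(\alpha/u)^{1/\alpha}$ from the center, the density varies like $|x|^{u-1}$. It looks like a pole if $u<1$ and like a cusp of infinite information if $1<u<3/2$. The sample size decides which $u$ is seen.

For a fixed density with such a singularity, the fractional Brownian and Poisson limits of the likelihood are due to Prakasa Rao \cite{PR} and Ibragimov and Has'minskii \cite[Chapter VI]{IH}; see also \cite{DKKN}. We borrow from \cite{IH} the control of likelihood ratios by Hellinger distances. Our Poisson limit involves a leave-one-out likelihood, a device used for unbounded densities by Podg\'orski and Wallin \cite{PW}. The principle that a finite sample can use only the information of a smoothed density is developed by Gupta, Lee, Price and Valiant \cite{GLPV}. What is new here is that these regimes arise within the smooth stable family, with exact thresholds and all parameters unknown.

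Section \ref{sec:pre} studies the density, the Hellinger distance and the Fisher information for small $\alpha$. The limit laws are proved in Section \ref{sec:main}, and the two parameterizations are compared in Section \ref{sec:par}. Section \ref{sec:dis} lists the remaining cases. Three technical proofs are in the appendix.

\section{Preliminary results}\label{sec:pre}
Let $\theta=(\mu,\sigma,\alpha,\beta)\in\Theta_M=\R\times(0,\infty)\times(0,2]\times[-1,1]$. For $\alpha\ne1$ the characteristic function (ch.f.) is
\begin{equation}\label{chf}
\varphi_\theta(t)=\exp\Big\{i\delta t-|\sigma t|^\alpha\Big(1-i\beta\sign t\,\tan\frac{\pi\alpha}2\Big)\Big\},\quad \delta=\mu-\sigma\beta\tan\frac{\pi\alpha}2,
\end{equation}
and for $\alpha=1$ it is defined by continuity in $\theta$. The density $p_\theta$ is unimodal \cite{Y}. We call $\theta$ the $(M_0)$ coordinates and $\vartheta=(\delta,\sigma,\alpha,\beta)$ the $(A)$ coordinates.

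Throughout, $\alpha$ is sufficiently small and $|\beta|\le b$ for a fixed $b<1$. Limits are taken as $\alpha\to0$ and $\beta\to\beta_0$. Positive constants $c,C$ do not depend on $\alpha$, $\beta$ or $n$. We write $f$ for the density with $\vartheta=(0,1,\alpha,\beta)$, $X$ for a variable with density $f$, and $G_p$ for a gamma variable with shape $p$ and scale one. A second law, with $(A)$ coordinates $(\delta,\sigma,\tilde\alpha,\tilde\beta)$, is described by $\delta$ and
\[
\eta=\big(\tilde\alpha\log\sigma,\ \log(\tilde\alpha/\alpha),\ \tilde\beta-\beta\big)^\top .
\]
Its density is written $f(x-\delta;\eta)$. We put $\ell(x;\eta)=\log f(x;\eta)$, $\ell_\eta=\partial_\eta\ell$ and $c_0=(1-b)/2$. For $|\eta|\le c_0$ and $x>0$, rotating the inversion integral to the imaginary axis gives (cf.\ \cite[Section 2.2]{Z})
\begin{equation}\label{rep}
f(x;\eta)=\frac1\pi\int_0^\infty e^{-xs-Aw}\sin(Bw)\,ds,\qquad w=e^{\eta_1}s^{\tilde\alpha},
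\end{equation}
where
\[
A=\cos\frac{\pi\tilde\alpha}2-\tilde\beta\tan\frac{\pi\tilde\alpha}2\sin\frac{\pi\tilde\alpha}2=1+O(\alpha^2),\qquad B=(1+\tilde\beta)\sin\frac{\pi\tilde\alpha}2 .
\]
For $x<0$ one replaces $(x,\tilde\beta)$ by $(-x,-\tilde\beta)$. The inversion formula also gives
\begin{equation}\label{fzero}
f(0)\sim\frac{\Gamma(1+1/\alpha)}\pi\cos\frac{\pi\beta}2,\qquad \sup f\le\frac{\Gamma(1+1/\alpha)}\pi\le Cf(0).
\end{equation}

\subsection{Behavior of the density and the score functions}
The following bounds are uniform in $\alpha$. They are proved in the appendix. Put
\[
\Lambda(x)=1+\min(|x|^{-2\alpha},1/\alpha)+\alpha\log^+|x|.
\]

\begin{lemma}\label{lem:bounds}
For $|\eta|\le c_0$, $x\in\R$ and $1\le j+k\le3$,
\begin{gather}
f(x;\eta)\ge c\alpha\min(1,x^{-2}),\label{lower}\\
|\partial_x^j\partial_\eta^k\ell(x;\eta)|\le C\min(|x|^{-1},\alpha^{-3/\alpha})^j\Lambda(x)^{2k}.\label{der}
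\end{gather}
Each moment of $\Lambda$ under $f(\cdot;\eta)$ is uniformly bounded, and
\begin{equation}\label{mom}
\E|X|^{-v}\le C\,\Gamma(1-v)\Gamma(1+v/\alpha),\qquad -\alpha<v<1 .
\end{equation}
\end{lemma}

\subsection{Behavior of the Hellinger distance}
Define
\[
\rho(r)=\int\big(\sqrt{f(x-r)}-\sqrt{f(x)}\big)^2dx,\qquad V(r)=\int\frac{(f(x-r)-f(x))^2}{f(0)}\,dx .
\]
The function $\rho$ is even and nondecreasing in $|r|$. Indeed, the superlevel sets of $\sqrt f$ are nested intervals, and the overlap of two nested intervals does not increase as one of them is shifted. By Plancherel's formula,
\begin{equation}\label{V}
V(r)=\frac2{\pi f(0)}\int_0^\infty(1-\cos rt)\,e^{-2t^\alpha}dt .
\end{equation}
A symmetric stable law is a scale mixture of normal laws, so $V$ is strictly increasing on $[0,\infty)$. For $0<u<1$ put
\[
g_u(x)=\frac{\Gamma(1-u)}\pi\sin\Big(\frac{\pi u}2(1+\beta_0\sign x)\Big)|x|^{u-1}.
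\]

\begin{lemma}\label{lem:hel}
Let $r>0$ vary with $\alpha$, put $y=r^{-\alpha}$, and suppose $\alpha y\to u$. Fix $h\neq0$.

\noindent{\rm(i)} Let $0<u<1$. Then $re^yf(rx)\to g_u(x)$ locally uniformly in $x\ne0$. For each $\varepsilon>0$ we eventually have $re^yf(rx)\le C(|x|^{u-1-\varepsilon}+|x|^{u-1+\varepsilon})$ for all $x$. Moreover $e^y\rho(rh)\to c_u|h|^u$ with $c_u>0$.

\noindent{\rm(ii)} Let $1<u\le\infty$. Then
\[
4\rho(r)\sim V(r),\qquad V(rh)/V(r)\to|h|^{\min(2u-1,2)},
\]
and eventually $V(r)\ge r^2f(0)^2e^{1/\alpha}$. If $u<3/2$, then
\begin{equation}\label{Vexp}
\alpha\log V(r)\to-(2u-1-\log u).
\end{equation}

\noindent{\rm(iii)} In case {\rm(ii)}, put $x_1=(\alpha/u_1)^{1/\alpha}$ with $u_1>1$ fixed and close enough to $1$. Then $r/x_1\to0$, $P(|X|\le x_1)\to0$, and $f(x)/f(0)\to1$ uniformly on $|x|\le2x_1$. The region $|x|>x_1$ contributes $o(\rho(r))$ to $\rho(r)$.
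\end{lemma}

\begin{proof}
We repeatedly use
\begin{equation}\label{power}
e^{-y(s^\alpha-1)}\to s^{-u},\qquad e^{-y(s^\alpha-1)}\le s^{-\alpha y},\qquad s>0 .
\end{equation}

(i) By \eqref{rep}, for $x>0$,
\[
re^yf(rx)=\frac{e^{(1-A)y}}\pi\int_0^\infty e^{-xs}e^{-Ay(s^\alpha-1)}\sin(Bys^\alpha)\,ds .
\]
Here $(1-A)y\to0$ and $By\to\pi u(1+\beta_0)/2$. The first two claims follow from \eqref{power}, and $x<0$ is similar. Substitute $rx$ for $x$ in the integral defining $e^y\rho(rh)$. By \eqref{der}, the integrand is $O(|x|^{u-3+\varepsilon})$ for $|x|>2|h|$. Dominated convergence gives the limit $\int(\sqrt{g_u(x-h)}-\sqrt{g_u(x)})^2dx=c_u|h|^u$.

(ii) and (iii). Take $1<u_2<\min(u,3/2)$. Then $\kappa=3+3\log u_2-2u_2>1$. Take $u_1\in(1,u_2)$ with $1+\log u_1<\kappa$, and put $x_i=(\alpha/u_i)^{1/\alpha}$. Eventually $r\le x_2=o(x_1)$. By \eqref{fzero} and Stirling's formula,
\begin{equation}\label{stir}
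\alpha\log\big(x_if(0)\big)\to-1-\log u_i .
\end{equation}
In particular $P(|X|\le x_1)\to0$. For $|x|\le2x_1$ the inversion formula gives
\[
|f(x)-f(0)|\le Cf(0)\,\E\min\big\{1,(\alpha G_{1/\alpha}/u_1)^{1/\alpha}\big\}=o(f(0)).
\]
Keeping only $t\le1/x_2$ in \eqref{V}, we get
\begin{equation}\label{inner}
V(r)\ge cr^2x_2^{-3}e^{-2u_2/\alpha}/f(0)=r^2f(0)^2e^{(\kappa+o(1))/\alpha}.
\end{equation}
On the other hand, by \eqref{der},
\begin{equation}\label{outer}
\int_{|x|>x_1/2}\frac{f'^2}f\,dx\le\frac{Cf(0)}{x_1}=f(0)^2e^{(1+\log u_1+o(1))/\alpha}.
\end{equation}
By the Cauchy--Schwarz inequality, the contribution of $|x|>x_1$ to $\rho(r)$ is at most $r^2$ times \eqref{outer}, hence $o(V(r))$. The integrand of $V$ equals that of $\rho$ times $(\sqrt{f(x-r)}+\sqrt{f(x)})^2/f(0)$. This factor is bounded, and tends to $4$ uniformly on $|x|\le x_1$. This proves $4\rho(r)\sim V(r)$ and (iii).

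Next, with $q(s)=e^{-2ys^\alpha}$,
\[
V(rh)=\frac2{\pi rf(0)}\int_0^\infty(1-\cos hs)q(s)\,ds .
\]
If $u<3/2$, then by \eqref{power} the integral times $e^{2y}$ tends to $\int_0^\infty(1-\cos hs)s^{-2u}ds$, a positive multiple of $|h|^{2u-1}$. This gives the ratio limit and, arguing as in \eqref{stir}, also \eqref{Vexp}.

If $u\ge3/2$, fix $\varepsilon>0$ and apply \eqref{power} with $y\varepsilon^\alpha$ in place of $y$. Then $\int_\varepsilon^\infty q\,ds=O(q(\varepsilon))$, whereas $\int_0^\varepsilon s^2q\,ds/q(\varepsilon)\to\infty$ by Fatou's lemma. Hence the range $s>\varepsilon$ is negligible. Letting $\varepsilon\to0$ gives $V(rh)/V(r)\to h^2$.
\end{proof}

\subsection{Behavior of the Fisher information}
Let $\mathcal I$ be the information matrix for $(\delta,\eta)$ at $(0,0)$, and let $I_\delta=\int f'^2/f$ be its first entry. By Plancherel's and Stirling's formulas,
\begin{equation}\label{J}
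J:=\int\frac{f'(x)^2}{f(0)}dx\sim\frac{\Gamma(3/\alpha)}{8^{1/\alpha}\Gamma(1/\alpha)\cos(\pi\beta/2)}
\sim\frac{(27/8)^{1/\alpha}(e\alpha)^{-2/\alpha}}{\sqrt3\cos(\pi\beta/2)} .
\end{equation}
With Euler's constant $\gamma_E$, put
\[
K=\begin{pmatrix}1&1-\gamma_E&0\\1-\gamma_E&\pi^2/6+(1-\gamma_E)^2&0\\0&0&(1-\beta_0^2)^{-1}\end{pmatrix},
\qquad D=\begin{pmatrix}\sqrt J&0\\0&K^{1/2}\end{pmatrix}.
\]

\begin{proposition}\label{prop:info}
We have $D^{-1}\mathcal ID^{-1}\to\Id$. In particular $I_\delta\sim J$.
\end{proposition}

\begin{proof}
Take $x_1$ as in Lemma \ref{lem:hel} with $u=\infty$. Since $V(r)\le r^2J$, \eqref{inner} and \eqref{outer} show that $|x|>x_1$ contributes $o(J)$ to both $I_\delta$ and $J$. Elsewhere $f\sim f(0)$, so $I_\delta\sim J$. The scores $\ell_\eta$ have bounded fourth moments. Hence the mixed entries of $\mathcal I$ are bounded by $C\sqrt J\,P(|X|\le x_1)^{1/4}+o(\sqrt J)=o(\sqrt J)$.

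For the $\eta$ block, fix $y>0$, put $x=\pm y^{-1/\alpha}$, $\lambda=e^{\eta_1}$, $a=e^{\eta_2}$, and substitute $s=v/|x|$ in \eqref{rep}. Then $w=\lambda y^av^{a\alpha}$. By dominated convergence,
\[
\frac{|x|f(x;\eta)}{\alpha y}\to\frac{1\pm(\beta_0+\eta_3)}2\,a\lambda y^{a-1}e^{-\lambda y^a},
\]
together with the first derivatives in $\eta$. The left side is the density of $(\sign X,|X|^{-\alpha})$ under $\eta$. At $\eta=0$ the limit describes a sign $\epsilon$ with mean $\beta_0$ and an independent standard exponential variable $Y$. Its score vector is
\[
\big(1-Y,\ 1+(1-Y)\log Y,\ \epsilon/(1+\epsilon\beta_0)\big),
\]
which has covariance $K$. Scheff\'e's lemma and the bounded fourth moments finish the proof.
\end{proof}

The next lemma measures the part of $J$ that a sample of size $n$ can use.

\begin{lemma}\label{lem:window}
Put $s_n=(nJ)^{-1/2}$ and $z_n=(\alpha\log n-\tau_*)/\sqrt\alpha$. If $z_n\to z\in[-\infty,\infty]$, then $nV(hs_n)\to h^2\Phi(\sqrt3z/2)$ for every $h>0$.
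\end{lemma}

\begin{proof}
Formula \eqref{V} reads $V(r)=r^2J\,\E\chi(rT)$, where $\chi(s)=2(1-\cos s)/s^2$ and $T=(G_{3/\alpha}/2)^{1/\alpha}$. Write $G_{3/\alpha}=3/\alpha+\sqrt{3/\alpha}\,N_\alpha$, so that $N_\alpha\tod N(0,1)$. By \eqref{J},
\[
\log(s_nT)=\alpha^{-1/2}\big(N_\alpha/\sqrt3-z_n/2\big)+O_P(1).
\]
Since $\chi$ is bounded, $\chi(0+)=1$ and $\chi(\infty)=0$, the claim follows.
\end{proof}

\section{Limit laws of the MLE}\label{sec:main}
For each $n$, let $X_1,\dots,X_n$ be i.i.d.\ with parameter $\theta_n=(\mu_n,\sigma_n,\alpha_n,\beta_n)$ and center $\delta_n$. We assume
\begin{equation}\label{ass}
\alpha_n\to0,\qquad\beta_n\to\beta_0\in(-1,1),\qquad\alpha_n\log n\to\tau\in(0,\infty].
\end{equation}
The objects of Section \ref{sec:pre} are taken at $(\alpha,\beta)=(\alpha_n,\beta_n)$. As the likelihood is unbounded on $\Theta_M$, some restriction is needed. We let $\hat\theta_n$ maximize it over
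\[
C_n=\{\theta\in\Theta_M:\alpha\ge(\log n)^{-2}\}.
\]
For large $n$ the maximizers form a nonempty compact set almost surely (Lemma \ref{lem:spike}). We choose the first in the lexicographic order of $(\alpha,\beta,\sigma,\mu)$. This makes $\hat\theta_n$ equivariant under changes of location and scale.

For $\tau\ne1$ define the rate $r_n>0$ by
\[
r_n=(\log n)^{-1/\alpha_n}\quad\text{if }\tau<1,\qquad\qquad nV(r_n)=1\quad\text{if }\tau>1 .
\]
By \eqref{Vexp} and monotonicity, the equation has a unique solution for large $n$. For the same reasons, $\liminf\alpha_nr_n^{-\alpha_n}\ge3/2$ if $\tau\ge\tau_*$, while for $1<\tau<\tau_*$,
\begin{equation}\label{u}
\alpha_nr_n^{-\alpha_n}\to u\in(1,3/2),\qquad\text{where }2u-1-\log u=\tau .
\end{equation}

\begin{theorem}\label{thm:main}
Under \eqref{ass},
\[
Z_n:=\sqrt n\Big(\alpha_n\Big(\frac{\hat\sigma_n}{\sigma_n}-1\Big),\ \frac{\hat\alpha_n}{\alpha_n}-1,\ \hat\beta_n-\beta_n\Big)^\top\tod Z\sim N(0,K^{-1}).
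\]
For $\tau\neq1$, the variable $\hat h_n=(\hat\delta_n-\delta_n)/(\sigma_nr_n)$ behaves as follows.

\noindent{\rm(i)} Let $\tau<1$, and let $(\xi_j)$ be a Poisson process on $\R$ with intensity $g_\tau$. Then $\hat h_n$ converges in law to the almost surely unique point $\xi_k$ that maximizes
\[
\Psi_k=-\log g_\tau(\xi_k)+\sum_{j\ne k}\log\frac{g_\tau(\xi_j-\xi_k)}{g_\tau(\xi_j)} .
\]

\noindent{\rm(ii)} Let $1<\tau<\tau_*$, and put $H=u-1/2$ with $u$ from \eqref{u}. Then
\[
\hat h_n\tod\mathop{\rm argmax}_{h\in\R}\big\{W_H(h)-|h|^{2H}/2\big\},
\]
where $W_H$ is a standard two-sided fractional Brownian motion with Hurst index $H$.

\noindent{\rm(iii)} Let $\tau_*\le\tau\le\infty$. Then $(\hat h_n,Z_n)\tod(N,Z)$, where $N$ is standard normal and independent of $Z$. If $z_n\to z\in[-\infty,\infty]$, the efficiency satisfies
\begin{equation}\label{eff}
\frac1{nI_\delta r_n^2}\to\Phi\Big(\frac{\sqrt3}2z\Big).
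\end{equation}
\end{theorem}

These rates are optimal, even if $\sigma_n,\alpha_n,\beta_n$ are known. Indeed $n\rho(r_n)$ is bounded by Lemma \ref{lem:hel}, so no test can consistently separate the centers $\delta_n$ and $\delta_n+\sigma_nr_n$. Note also that \eqref{eff} holds for every $\tau>1$, by Proposition \ref{prop:info}, Lemma \ref{lem:window} and the monotonicity of $V$.

We first localize the estimator, then separate $\delta$ from the other parameters, and finally treat the Gaussian and Poisson limits in turn. By equivariance we take $\delta_n=0$ and $\sigma_n=1$, and we drop the index from $\alpha_n,\beta_n$ and the estimators. The letter $L$ denotes a fixed power of $\log n$, whose exponent may change from line to line. Thus $1/\alpha\le L$. Put
\[
M_n(\delta,\eta)=\sum_{i=1}^n\{\ell(X_i-\delta;\eta)-\ell(X_i;0)\}.
\]
Let $E_n$ be the event on which
\begin{gather*}
\max_i|X_i|\le x^*:=n^{4/\alpha},\qquad\min_{i\ne j}|X_i-X_j|\ge\Delta:=n^{-3}/\Gamma(1+1/\alpha),\\
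\sup|F_n-F|\le n^{-1/2}\log n,
\end{gather*}
where $F_n$ and $F$ are the empirical and true distribution functions. By \eqref{mom} with $v=-\alpha/2$, by \eqref{fzero} and by Kolmogorov's theorem, $P(E_n)\to1$. We have $|\log f|\le L$ on $[-x^*,x^*]$. On $E_n$ we also have $\Lambda(X_i-\delta)\le L$ for $|\delta|\le1$.

\begin{lemma}\label{lem:loc}
With probability tending to one,
\[
|\hat\delta|+|\hat\eta|\le Ln^{-1/2},\qquad\rho(\hat\delta)\le L/n .
\]
If $\tau<\infty$, then also $n\hat\delta\to0$ in probability.
\end{lemma}

\begin{proof}
Put $d(\theta)=\|\sqrt{p_\theta}-\sqrt f\|_2$ and work on $E_n$. The log-likelihood at the true parameter is at least $-nL$. By Lemma \ref{lem:spike} with $a=(\log n)^{-2}$, the log-likelihood at $\theta\in C_n$ is at most $\{a(n-4)-4\}\log\sigma+nL$. Hence $\hat\sigma\ge e^{-L}$ and $\sup p_{\hat\theta}\le e^L$.

Let $\bar p=\max\{p_{\hat\theta},1/(nx^*)\}$. By unimodality, the function $\mathbf 1_{[-x^*,x^*]}\log(\bar p/f)$ has total variation at most $L$. Its integral under $F_n$ is nonnegative, so its integral under $F$ is at least $-Ln^{-1/2}$. Now use $\log t\le2(\sqrt t-1)$ and $\sqrt{\bar p}\le\sqrt{p_{\hat\theta}}+(nx^*)^{-1/2}$. They give $\int\sqrt{fp_{\hat\theta}}\ge1-Ln^{-1/2}$, so $d(\hat\theta)\le Ln^{-1/4}$. By Lemma \ref{lem:id}, $(\hat\delta,\hat\eta)$ lies in the box $\{|\delta|\le1,|\eta|\le c_0\}$.

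On this box $M_n$ and $d$ are $e^L$-Lipschitz by Lemma \ref{lem:bounds}. So there is a deterministic net of at most $e^L$ points such that moving to the nearest one changes $M_n$ by at most $1$ and $d$ by at most $1/n$. At any fixed point, Markov's inequality gives
\[
P(M_n\ge-1)\le e^{1/2}\,\E e^{M_n/2}\le e^{1/2-nd^2/2}.
\]
As $M_n(\hat\delta,\hat\eta)\ge0$, a union bound shows that $d(\hat\theta)^2\le L/n$ with probability tending to one. Lemma \ref{lem:id} gives the first claim. The second follows from the triangle inequality, since $\|\sqrt{f(\cdot;\eta)}-\sqrt f\|_2\le C|\eta|$ by Lemma \ref{lem:bounds}.

Finally, comparing ch.f.'s gives $e^{-t^\alpha}|e^{it\hat\delta}-1|\le2\rho(\hat\delta)^{1/2}$ for $t>0$. The choice $t=\pi/|\hat\delta|$ yields $|\hat\delta|\le\pi(3/\log n)^{1/\alpha}$. This is $o(1/n)$ if $\tau<\infty$.
\end{proof}

Since $\alpha\sqrt n\to\infty$, it is enough to prove the statements about $Z_n$ for $\sqrt n\hat\eta$. By passing to subsequences, we may assume that either $\log n>\alpha^{-2}$ for all $n$, or $\log n\le\alpha^{-2}$ for all $n$.

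\begin{proof}[Proof of Theorem \ref{thm:main} when $\log n>\alpha^{-2}$]
Here $\tau=\infty$, $z_n\to\infty$ and $\alpha^{-3/\alpha}=n^{o(1)}$. By Lemma \ref{lem:bounds}, the Hessian of $M_n$ at $0$ is $-n\mathcal I+O_P(n^{1/2+o(1)})$. On $E_n$ the third derivatives are at most $n^{1+o(1)}$ in the box. By Lemma \ref{lem:loc}, the likelihood equation becomes
\[
n\mathcal I\begin{pmatrix}\hat\delta\\ \hat\eta\end{pmatrix}=\nabla M_n(0,0)+O_P(n^{o(1)}).
\]
The matrix $\mathcal I^{-1}$ is bounded by Proposition \ref{prop:info}, and the scores have absolute third moments at most $n^{o(1)}$. Lyapunov's theorem gives $(\sqrt{nJ}\,\hat\delta,\sqrt n\hat\eta)\tod(N,Z)$. Finally $nJr_n^2\to1$ by \eqref{eff}.
\end{proof}

For the rest of the section assume $\log n\le\alpha^{-2}$. Then $L^\alpha\to1$ and $Le^{-c/\alpha}\to0$.

\begin{lemma}\label{lem:potter}
Let $\tau\ne1$. There is $\gamma>0$ such that, for every fixed power $L$ and all large $n$,
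\[
n\rho(r_nh)\ge c|h|^\gamma,\qquad1\le|h|\le L .
\]
If $\tau>1$, one can take $\gamma>1$, and also $n\rho(r_nh)\le C|h|^\gamma$ for $|h|\le1$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:hel}, $n\rho(r_n)$ has a finite positive limit. If $\tau<1$, every sequence $r\in[r_n,Lr_n]$ satisfies $\alpha r^{-\alpha}\to\tau$. If $\tau>1$, every sequence $r\in(0,Lr_n]$ satisfies $\liminf\alpha r^{-\alpha}\ge\liminf\alpha r_n^{-\alpha}>1$. Apply Lemma \ref{lem:hel} along subsequences. It shows that eventually $\rho(2r)\ge2^\gamma\rho(r)$ throughout these ranges, with $\gamma$ as stated. Iterate this inequality and use the monotonicity of $\rho$.
\end{proof}

By Lemmas \ref{lem:loc} and \ref{lem:potter}, for $\tau\ne1$ we can fix a power $L_0$ of $\log n$ such that $P(|\hat h_n|\le L_0)\to1$.

\begin{proof}[Separation of the center, and the limit of $Z_n$]
We first find $R\le1$ such that
\begin{equation}\label{R}
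P(|\hat\delta|\le R)\to1,\qquad\sqrt n\,\E\min(1,R/|X|)\le e^{-c/\alpha}.
\end{equation}
If $\tau\le1$, put $v=3\tau/4$ and $R=(\alpha/v)^{1/\alpha}$. Lemma \ref{lem:hel}(i) gives $n\rho(R)\ge e^{c/\alpha}$, so the first property follows from Lemma \ref{lem:loc}. The second holds because $v>\tau/2$ and, by \eqref{mom},
\[
\E\min(1,R/|X|)\le R^v\E|X|^{-v}\le C\alpha^{-1/2}e^{-v/\alpha}.
\]
Note that $L_0r_n\le R$ if $\tau<1$.

If $\tau>1$, put $R=L_0r_n$. Since $r_n\ge(nJ)^{-1/2}$, we have $\log(1/R)\le L$. Hence \eqref{fzero} gives $\E\min(1,R/|X|)\le Lr_nf(0)$. By Lemma \ref{lem:hel}(ii), $1=nV(r_n)\ge nr_n^2f(0)^2e^{1/\alpha}$. This proves \eqref{R}.

On $E_n$, for $|\delta|\le R$ and $|\eta|\le c_0$, \eqref{der} gives
\[
|\ell_\eta(X_i-\delta;\eta)-\ell_\eta(X_i;\eta)|\le L\min(1,R/|X_i|).
\]
Integrate in $\eta$, sum over $i$ and use \eqref{R}. Uniformly on $|\delta|\le R$ and $|\eta|\le Ln^{-1/2}$, we obtain
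\begin{equation}\label{split}
M_n(\delta,\eta)=M_n(\delta,0)+M_n(0,\eta)+o_P(1).
\end{equation}
Thus $\hat\delta$ and $\hat\eta$ maximize the respective terms on these ranges, up to $o_P(1)$.

Let $K_n\to K$ be the $\eta$ block of $\mathcal I$, and put $S_n=n^{-1/2}\sum_i\ell_\eta(X_i;0)$. By Lemma \ref{lem:bounds}, the Hessian of $M_n(0,\cdot)$ at $0$ is $-nK_n+O_P(\sqrt n)$, and its third derivatives are at most $nL$ on $E_n$. Therefore, uniformly on $|\eta|\le Ln^{-1/2}$,
\[
M_n(0,\eta)=\sqrt n\,\eta^\top S_n-\tfrac n2\,\eta^\top K_n\eta+o_P(1).
\]
It follows that $\sqrt n\hat\eta=K^{-1}S_n+o_P(1)$. By Lyapunov's theorem, $S_n\tod N(0,K)$.
\end{proof}

It remains to study $m_n(h)=M_n(r_nh,0)$. By \eqref{split}, $\hat h_n$ maximizes it on $|h|\le L_0$ up to $o_P(1)$. By Lemma \ref{lem:potter},
\begin{equation}\label{aff}
\E e^{m_n(h)/2}\le e^{-n\rho(r_nh)/2}\le e^{-c_1|h|^\gamma},\qquad1\le|h|\le2L_0,
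\end{equation}
for some $c_1>0$.

\begin{proof}[Proof of (ii) and (iii)]
In case (iii) put $H=1$ and $W_1(h)=hN$. In both cases Lemma \ref{lem:hel} gives $4n\rho(r_nh)\to|h|^{2H}$. Let
\[
U_h(x)=\sqrt{f(x-r_nh)/f(x)}-1 .
\]
Then $\E U_h=-\rho(r_nh)/2$ and, by polarization,
\[
4n\E U_hU_{h'}\to\tfrac12\big(|h|^{2H}+|h'|^{2H}-|h-h'|^{2H}\big).
\]
By Lemma \ref{lem:hel}(iii), $U_h\to0$ uniformly on $|x|\le x_1$, and $n\E[U_h^2;|X|>x_1]\to0$. So Lindeberg's condition holds. It implies $\max_i|U_h(X_i)|=o_P(1)$ and $\sum_iU_h(X_i)^2=n\rho(r_nh)+o_P(1)$. Expanding the logarithm, we get
\[
m_n(h)=2\sum_i\{U_h(X_i)-\E U_h\}-2n\rho(r_nh)+o_P(1).
\]
Splitting at $|x|=x_1$ as in Proposition \ref{prop:info} gives $\sqrt n\,\E[U_h\ell_\eta]\to0$. Hence the finite-dimensional laws of $m_n$ converge to those of $W_H(h)-|h|^{2H}/2$. The convergence is joint with $S_n$, and the two limits are independent.

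Put $Y_n=e^{m_n/2}$. For $|h-h'|\le1$, Lemma \ref{lem:potter} gives
\[
\E(Y_n(h)-Y_n(h'))^2\le n\rho(r_n(h-h'))\le C|h-h'|^\gamma,\qquad\gamma>1 .
\]
Fix $0<\nu<(\gamma-1)/2$. By Kolmogorov's criterion, the $\nu$-H\"older seminorm of $Y_n$ on any unit interval has uniformly bounded mean. So $Y_n$ converges in law for locally uniform convergence. Moreover, using \eqref{aff} on a grid of mesh $k^{-2/\nu}$,
\[
\E\sup_{k\le|h|\le k+1}Y_n(h)\le Ck^{2/\nu}e^{-c_1k^\gamma}+Ck^{-2},\qquad1\le k\le L_0 .
\]
This bound is summable and $Y_n(0)=1$, so $\hat h_n$ is tight.

The limit of $m_n$ is continuous and tends to $-\infty$ as $|h|\to\infty$. Its maximizer is almost surely unique, because it is Gaussian and all its increments have positive variance \cite[Lemma 2.6]{KP}. The argmax continuous mapping theorem \cite[Section 5.9]{vdV} completes the proof. For $H=1$ the maximizer is $N$.
\end{proof}

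\begin{proof}[Proof of (i)]
Let $\xi_{n,j}$ be the points $X_i/r_n$, ordered by absolute value, and order the $\xi_j$ likewise. The intensity of the former is $q_n(x)=nr_nf(r_nx)$, and
\[
m_n(h)=\sum_j\log\frac{q_n(\xi_{n,j}-h)}{q_n(\xi_{n,j})},\qquad|(\log q_n)'(x)|\le\frac C{|x|}.
\]
Lemma \ref{lem:hel}(i) applies with $e^y=n$. It shows that $q_n\to g_\tau$ locally in $L^1$ and locally uniformly off $0$, and that $\int_{|x|>k}|x|^{-1}q_n\,dx\le Ck^{-c}$ for $k\ge1$. By the Poisson limit theorem, the sequence $(1/\xi_{n,j})_j$, padded with zeros, therefore converges in law to $(1/\xi_j)_j$ in the space of summable sequences. In particular, the series defining $\Psi_k$ converges absolutely. Also $\bar q_n:=\max q_n\to\infty$, and the mode of $q_n$ tends to $0$.

\emph{Bounded $h$.} By Skorokhod's theorem we may let the above convergence hold almost surely. Then $m_n$ stays bounded on compact sets containing no $\xi_j$. On a small neighborhood $O_k$ of $\xi_k$, the function $m_n(h)-\log q_n(\xi_{n,k}-h)$ converges uniformly to a continuous function, whose value at $\xi_k$ is $\Psi_k$. Since $\bar q_n\to\infty$, it follows that
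\begin{equation}\label{peak}
\sup_{O_k}m_n-\log\bar q_n\to\Psi_k ,
\end{equation}
and that near-maximizers in $O_k$ tend to $\xi_k$.

\emph{Large $h$.} Let $2\le k\le L_0$ be an integer, and place a grid of mesh $k^{-3}$ on $[k,k+1]$. Since $q_n\le C$ on $|x|\ge1$, and by \eqref{aff}, the following two statements hold outside an event of probability at most $Ck^{-2}+Ck^3e^{-c_1k^\gamma/2}$:
\begin{itemize}
\item no two points $\xi_{n,j}$ in $[k-1,k+2]$ are within $2k^{-2}$ of each other;
\item $m_n\le-c_1k^\gamma$ on the grid.
\end{itemize}
Take $h\in[k,k+1]$ and a nearest grid point $h'$. At most one $\xi_{n,j}$ is within $k^{-2}$ of $h$. Since $q_n\ge c$ on $[-1,1]$ by unimodality, this point contributes at most $\log\bar q_n+C$ to $m_n(h)-m_n(h')$. Every other point $\xi$ contributes at most $Ck^{-3}/|\xi-h|\le C/|\xi|$. Thus
\[
\sup_{[k,k+1]}m_n-\log\bar q_n\le-c_1k^\gamma+C+C\sum_j|\xi_{n,j}|^{-1}.
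\]
The last sum is $O_P(1)$, and negative $h$ are treated in the same way. Summing the exceptional probabilities, we get for every $t$
\begin{equation}\label{far}
\lim_{k\to\infty}\limsup_{n\to\infty}P\Big(\sup_{k\le|h|\le L_0}m_n(h)-\log\bar q_n>-t\Big)=0 .
\end{equation}
Together, \eqref{peak} and \eqref{far} show that $\hat h_n$ is tight and that $\Psi_k\to-\infty$ almost surely. So $\max_k\Psi_k$ is attained.

\emph{Uniqueness.} A third point $x$ of the process contributes $\log\{g_\tau(x-\xi_k)/g_\tau(x-\xi_l)\}$ to $\Psi_k-\Psi_l$. This function of $x$ takes each value at most three times. By the Mecke formula \cite[Chapter 4]{LP}, the expected number of triples $(\xi_k,\xi_l,x)$ of distinct points with $\Psi_k=\Psi_l$ is zero. The maximizer is therefore unique. By \eqref{peak} and tightness, $\hat h_n$ converges to it in law.
\end{proof}

\section{Normal approximation in the two parameterizations}\label{sec:par}
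Let $I^A_n$ and $I^M_n$ be the Fisher information matrices of one observation at the true law, in the $(A)$ and $(M_0)$ coordinates. Put
\[
T_n^A=\sqrt n\,(I_n^A)^{1/2}(\hat\vartheta_n-\vartheta_n),\qquad T_n^M=\sqrt n\,(I_n^M)^{1/2}(\hat\theta_n-\theta_n).
\]
At a fixed interior parameter with $\alpha\ne1$, the classical theory makes both vectors asymptotically standard normal.

\begin{theorem}\label{thm:par}
Assume \eqref{ass}.

\noindent{\rm(i)} $T_n^A\tod N(0,\Id)$ if and only if
\[
\frac{\alpha_n\log n-2+\log(3/2)}{\sqrt{\alpha_n}}\to+\infty .
\]

\noindent{\rm(ii)} $T_n^M\tod N(0,\Id)$ if and only if
\[
\frac{n\,8^{1/\alpha_n}\Gamma(1/\alpha_n)}{\Gamma(3/\alpha_n)}\to\infty .
\]
If this ratio tends to $0$, then $|T_n^M|\to\infty$ in probability.
\end{theorem}

\begin{proof}
Again take $\delta_n=0$ and $\sigma_n=1$. The differential of $\vartheta\mapsto(\delta,\eta)$ at $\vartheta_n$ sends $\hat\vartheta-\vartheta_n$ to $(\hat\delta,Z_n/\sqrt n)$. The differential of $\theta\mapsto(\delta,\eta)$ at $\theta_n$ sends $\hat\theta-\theta_n$ to $(\hat\delta+Q_n,Z_n/\sqrt n)$. Here $Q_n$ is the remainder at $\hat\theta$ in the first order Taylor expansion of $\sigma\beta\tan(\pi\alpha/2)$ about $\theta_n$. By Proposition \ref{prop:info}, $T^A_n$ and $T_n^M$ are obtained from
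\begin{equation}\label{two}
\big(\sqrt{nJ}\,\hat\delta,\ K^{1/2}Z_n\big)\quad\text{and}\quad\big(\sqrt{nJ}\,(\hat\delta+Q_n),\ K^{1/2}Z_n\big)
\end{equation}
by applying a matrix $\Id+o(1)$ and then an orthogonal matrix, both deterministic. So it is enough to study \eqref{two}.

(i) By passing to a subsequence, let $z_n\to z\in[-\infty,\infty]$. If $z>-\infty$, Theorem \ref{thm:main}(iii) gives a centered normal limit with independent coordinates and variances $1/\Phi(\sqrt3z/2),1,1,1$. It is standard exactly when $z=\infty$.

If $z=-\infty$, we show that $\sqrt{nJ}\,\hat\delta$ is not tight. For $\tau\ne1$ the limit of $\hat h_n$ is not almost surely zero, so it suffices that $\sqrt{nJ}\,r_n\to\infty$. For $\tau>1$ this is \eqref{eff}. For $\tau\le1$, \eqref{J} gives
\begin{equation}\label{gap}
\alpha\log\big(\sqrt{nJ}\,(\log n)^{-1/\alpha}\big)\to\frac\tau2-\log\tau-1+\frac32\log\frac32>0,
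\end{equation}
which settles $\tau<1$.

For $\tau=1$, \eqref{gap} says that $\lim\alpha s_n^{-\alpha}>1$. Lemmas \ref{lem:hel}(ii) and \ref{lem:window} then give $n\rho(hs_n)\to0$ for each $h>0$. So a shift by $hs_n$ changes the law of the sample by $o(1)$ in total variation. By equivariance, the disjoint events $\{|\hat\delta|<hs_n/2\}$ and $\{|\hat\delta-hs_n|<hs_n/2\}$ have probabilities differing by $o(1)$. The first therefore has probability at most $1/2+o(1)$ for every $h$. This excludes tightness.

(ii) The errors of $\hat\sigma,\hat\alpha,\hat\beta$ are $Z_{n1}/(\alpha\sqrt n)$, $\alpha Z_{n2}/\sqrt n$ and $Z_{n3}/\sqrt n$. The Taylor remainder of $\beta\tan(\pi\alpha/2)$ is thus $O_P(\alpha/n)$, and
\[
Q_n=(\hat\sigma-1)\Big(\hat\beta\tan\frac{\pi\hat\alpha}2-\beta\tan\frac{\pi\alpha}2\Big)+O_P(\alpha/n).
\]
Consequently, jointly with $Z_n$,
\[
nQ_n\tod Q:=\frac\pi2Z_1(\beta_0Z_2+Z_3),
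\]
and $Q\ne0$ almost surely. By passing to a subsequence, let $J/n\to\omega\in[0,\infty]$.

If $\omega<\infty$, then $\tau=\infty$ by \eqref{J}. The second vector in \eqref{two} converges to $(N+\sqrt\omega\,Q,K^{1/2}Z)$. As $N$ is independent of $Q$, this is standard normal exactly when $\omega=0$.

If $\omega=\infty$, then $n\hat\delta=o_P(1)$. This follows from Lemma \ref{lem:loc} if $\tau<\infty$, and from $\hat\delta=O_P((nJ)^{-1/2})$ if $\tau=\infty$. The first coordinate is then $\sqrt{J/n}\,(nQ_n+o_P(1))$, whose absolute value tends to infinity in probability. By \eqref{J}, the proof is complete.
\end{proof}

The two failures have different causes. Below the first threshold, no estimator can locate the center with the accuracy that $I_\delta$ promises. Between the thresholds the MLE is efficient. However, the surface $\{\delta=\delta_n\}$ is curved in the $(M_0)$ coordinates, and the information ellipsoid is too thin to follow it.

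The table evaluates the two threshold expressions. It indicates their size and does not give finite-sample bounds.
\[
\begin{array}{c|ccc}
\alpha&0.2&0.1&0.05\\ \hline
e^{\tau_*/\alpha}&2.9\times10^3&8.4\times10^6&7.1\times10^{13}\\
8^{-1/\alpha}\Gamma(3/\alpha)/\Gamma(1/\alpha)&1.1\times10^5&2.3\times10^{16}&9.9\times10^{44}
\end{array}
\]

\section{Discussion and future works}\label{sec:dis}
The $(M_0)$ coordinates remove the singularity of $(A)$ at $\alpha=1$ \cite{M}. Theorem \ref{thm:par} shows that near $\alpha=0$ the comparison is reversed, and that joint normal approximations should be formed with $\delta$ in place of $\mu$. The following cases are not settled here.
\begin{enumerate}
\item Case $\tau=1$. Theorem \ref{thm:par} and the limit of $Z_n$ cover this value, but we have not identified the limit law of $\hat\delta_n$. We expect Theorem \ref{thm:main}(ii) with $H=1/2$ and a modified rate.
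\item Case $\tau=0$. We excluded it in \eqref{ass}. Letting $\tau\to0$ in $\Psi_k$ suggests that the MLE selects one of the two closest observations.
\item Case $\beta_n\to\pm1$. The lower bound \eqref{lower} fails on one side of the center, and the thresholds may depend on the speed of this convergence.
\end{enumerate}

\appendix
\section{Technical lemmas}

\subsection{Proof of Lemma \ref{lem:bounds}}
By reflection and continuity we may take $x>0$. We have $e^{\eta_1},\tilde\alpha/\alpha\in[1/2,2]$ and $|\tilde\beta|\le\tilde b:=(1+b)/2$. Let $S$ have density $we^{-xs-Aw}/\mathcal D$ on $s>0$, where $\mathcal D$ is the normalizing constant, and put $W=e^{\eta_1}S^{\tilde\alpha}$. Multiplying a density by a decreasing function makes its law stochastically smaller. Hence
\begin{equation}\label{st}
S\le_{st}G_{1+\tilde\alpha}/x,\qquad AW\le_{st}G_{1+1/\tilde\alpha}.
\end{equation}
With $s_0=\min(1,1/x)$ we have $\mathcal D\ge cs_0^{1+\tilde\alpha}$, and so $P(S<ts_0)\le Ct$ for $t\le1$. For each fixed $p\ge1$ these facts give
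\begin{equation}\label{norms}
\|S\|_p\le C\min(1/x,\alpha^{-3/\alpha}),\qquad\|1+W\|_p+\|\log^-W\|_p\le C\Lambda(x).
\end{equation}

By \eqref{rep},
\[
f(x;\eta)=\frac{B\mathcal D}\pi\,\E\frac{\sin BW}{BW}.
\]
Fix $t_0$ with $\pi(1+\tilde b)/2<t_0<\pi$. By \eqref{st} and Chebyshev's inequality, $P(BW>t_0)\to0$ uniformly in $x$ and $\eta$. So the expectation is bounded below by a positive constant, and
\begin{equation}\label{comp}
c\alpha\mathcal D\le f(x;\eta)\le C\alpha\mathcal D .
\end{equation}
This proves \eqref{lower}.

The $\eta$-derivatives of $A$ are $O(1)$, those of $B$ are $O(\alpha)$, and $|\partial_\eta^kw|\le Cw(1+|\log w|)^k$. Each term of a derivative of $e^{-Aw}\sin Bw$ contains either $\sin Bw$ or a derivative of $Bw$. Therefore
\[
|\partial_x^j\partial_\eta^kf(x;\eta)|\le C\alpha\mathcal D\,\E\big[S^j(1+W)^k(1+|\log W|)^k\big].
\]
By \eqref{norms}, \eqref{comp} and the Cauchy--Schwarz inequality, $|\partial_x^j\partial_\eta^kf|/f$ obeys the bound in \eqref{der}. A derivative of $\ell$ is a sum of products of such ratios whose orders add up to $(j,k)$. This proves \eqref{der}. Since $f(x;\eta)\le Cx^{-1-\alpha/2}$ for $x\ge1$, the same bounds justify the usual information identities.

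Finally, \eqref{comp} with $\eta=0$ gives
\[
\int_0^\infty x^{-v}f\,dx\le C\alpha\Gamma(1-v)\int_0^\infty s^{v+\alpha-1}e^{-As^\alpha}ds
=\frac{C\,\Gamma(1-v)\Gamma(1+v/\alpha)}{A^{1+v/\alpha}} .
\]
As $A=1+O(\alpha^2)$, \eqref{mom} follows. Apply it to $(\tilde\alpha,\tilde\beta)$, with $v=2p\alpha$ and with $v=-\tilde\alpha/2$, and use $\sigma^{\tilde\alpha}\in[1/2,2]$. This bounds the $p$th moment of $\Lambda$ under $f(\cdot;\eta)$. \qed

\subsection{Two bounds on the whole parameter space}

\begin{lemma}\label{lem:spike}
Let $0<a\le1/2$, and let $x_1,\dots,x_n$ have mutual distances at least $\Delta>0$. If the exponent of $\theta\in\Theta_M$ is at least $a$, then $p_\theta\le\Gamma(1+1/a)/\sigma$, and
\[
p_\theta(x_i)\le\frac C\Delta\Big(\frac\sigma{\max(\Delta,|x_i-\mu|)}\Big)^a
\]
for all but at most four $i$, where $C$ is absolute. If $a(n-4)>4$, the maximizers of the likelihood over such $\theta$ form a nonempty compact set.
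\end{lemma}

\begin{proof}
The first bound follows from the inversion formula. Let $\tilde\alpha$ be the exponent. For $(\mu,\sigma)=(0,1)$ and $0<t\le1$,
\[
|1-\varphi_\theta(t)|\le t^{\tilde\alpha}+|\tan(\pi\tilde\alpha/2)|\,|t-t^{\tilde\alpha}|\le Ct^a ,
\]
where the mean value theorem is used near $\tilde\alpha=1$. The truncation inequality for ch.f.'s then shows, for general $(\mu,\sigma)$, that $p_\theta$ gives mass at most $C(\sigma/s)^a$ to $\{|x-\mu|\ge s\}$.

All but at most four $x_i$ are at distance at least $\Delta$ from both $\mu$ and the mode. For such a point, $p_\theta\ge p_\theta(x_i)$ on an adjacent interval of length $\Delta/2$. This interval is at distance at least $|x_i-\mu|/2$ from $\mu$, which proves the second bound.

The likelihood is continuous in $\theta$. By the two bounds, it tends to zero uniformly as $\sigma\to0$ or $\sigma\to\infty$, and as $|\mu|\to\infty$ with $\sigma$ in a compact set. The last claim follows.
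\end{proof}

\begin{lemma}\label{lem:id}
Let $\theta\in\Theta_M$ and $d=\|\sqrt{p_\theta}-\sqrt f\|_2$. If $d$ is smaller than an absolute constant, then the exponent of $\theta$ is at most $2\alpha$, and its coordinates satisfy $|\delta|+|\eta|\le Cd/\alpha$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the ch.f.\ of $f$, so that $|\varphi_\theta-\varphi|\le2d$. Compare the moduli at $t=1$ and at $t_1=2^{1/\alpha}$. This gives $\sigma^{\tilde\alpha}=1+O(d)$ and $\sigma^{\tilde\alpha}2^{\tilde\alpha/\alpha}=2+O(d)$. Hence $\eta_1,\eta_2=O(d)$.

On $[0,t_1]$ we have $|\varphi|\ge e^{-2}$, so $\varphi_\theta/\varphi=1+O(d)$. The continuous argument of this ratio is therefore $O(d)$. Put $\zeta=\tilde\beta\tan(\pi\tilde\alpha/2)-\beta\tan(\pi\alpha/2)$. Evaluating the argument at $1$ and $t_1$ by \eqref{chf}, we get $\delta+\zeta=O(d)$ and $t_1\delta+2\zeta=O(d)$. Since $t_1\ge4$, both $\delta$ and $\zeta$ are $O(d)$. Hence $\eta_3=O(d/\alpha)$.
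\end{proof}

\end{document}
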